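# Likelihood Inference in the Caron–Fox Model under Misspecification: a Sharp Threshold for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood and Bayesian estimation in the generalized gamma multigraph model of Caron and Fox when the observed graph need not come from the model. Naulet, Rousseau and Caron treated sparse graphs whose number of edges grows at the particular rate dictated by their degree distribution. We remove this restriction. For the exact likelihood we prove a nonasymptotic Gaussian approximation that holds uniformly over sparse graphs, dense graphs and graphs with bounded average degree, subject to a nondegeneracy condition. Its error is controlled by one explicit statistic $\beta$. For regularly varying priors and polynomially many edges, the posterior is asymptotically normal if and only if $\beta\to\infty$, and we identify the limit when $\beta$ stays bounded. In the well-specified case we prove asymptotic normality and efficiency of the maximum likelihood estimator, and exact asymptotic coverage of credible intervals, for every value of the sparsity parameter.

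## 1. Introduction

The model of Caron and Fox [5] generates a random multigraph from a generalized gamma process. It has a sparsity parameter $\sigma<1$, a tilting parameter $\tau>0$ and a size $s>0$. A real network is rarely a sample from this model, so one needs to know how the likelihood behaves on other graphs.

The closest work is that of Naulet, Rousseau and Caron [13]. Let $N$ be the number of nodes, $D$ the sum of the degrees, and $\hat\alpha$ the index of the Karlin–Rouault law fitted to the degrees. They assume that, for some $\alpha_0\in(0,1)$ and $\tau_*>0$,
$$
\sqrt{2D}\,\Big(\frac{\alpha_0N}{D}\Big)^{1/(1-\alpha_0)}\to\tau_*,\qquad |\hat\alpha-\alpha_0|\log N\to0. \tag{1}
$$
Under (1) they show that a saddlepoint approximation of the likelihood has a unique maximizer, that this maximizer converges, and that a Bernstein–von Mises theorem holds. Condition (1) forces $D\sim CN^{2/(1+\alpha_0)}$, with the exponent determined by the degree distribution. It excludes dense graphs, graphs with bounded average degree and the Hollywood process [7]. It can even be destroyed by a logarithmic factor in $D$. In the well-specified case, [13] gives rates for $\sigma_0>0$ and leaves the asymptotic normality of the estimator open. Central limit theorems for the numbers of nodes and edges are proved in [6].

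There is a parallel literature on the Ewens–Pitman partition model [3, 9, 11]. In particular, Ascolani, Beraha and Favaro [2] find first-order regimes for its maximum likelihood estimator when the growth of the number of blocks does not match the block frequencies. The growth rate of their strength estimator has the same form as our statistic $\beta$ in the sparse regime.

This paper analyses the Caron–Fox likelihood without (1). Theorem 1 concerns the exact maximum likelihood estimator (MLE), is nonasymptotic, and is uniform across the sparse, dense and bounded-degree regimes. Theorem 2 gives a necessary and sufficient condition for asymptotic normality of the posterior. Theorem 3 answers the open question of [13], for all $\sigma_0<1$.

The proofs factor the likelihood into a bounded term and the likelihood of a Poisson model. That model is Engen's extended negative binomial model [8], whose link with the generalized gamma process is developed in [14]. We treat the bounded term with the Fourier representation used in [13]. One step of our curvature bound uses the sign-counting method of Levin and Reeds [12].

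Section 2 states the results. Section 3 applies them to standard random graphs and Section 4 to multigraphex processes. The proofs are in Section 5, with three lemmas deferred to the Appendix.

**Notations.** A multigraph has $N$ nodes with degrees $d_i\ge1$, of which $N_j$ have degree $j$. We put $D=\sum_id_i$ and $m=D/N$. For a family $(\mathcal G_t)$ the index $t$ is suppressed, and limits are as $t\to\infty$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constant $K$ of Assumption 1 and, where relevant, on the prior or on other fixed parameters. We identify a symmetric matrix $J$ with the form $J(h)=h^\top Jh$. The digamma function is $\psi$.

## 2. Main results

Let $(w_i)$ be a Poisson process on $(0,\infty)$ with intensity $s\,w^{-1-\sigma}e^{-\tau w}/\Gamma(1-\sigma)$. Given the weights, nodes $i<j$ are joined by a Poisson$(2w_iw_j)$ number of edges, and node $i$ carries a Poisson$(w_i^2)$ number of loops, all independently. Isolated nodes are discarded, and a loop adds two to the degree.

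We use the parameter $\theta=(\sigma,\log\tau,\log s)\in\Theta=(-\infty,1)\times\mathbb R^2$. Up to an additive constant, the log-likelihood $L$ is given by ([5, Theorem 6], [13, (3)])
$$
e^{L(\theta)}=s^Ne^{\mathcal C(\sigma)}\iint_{\mathbb R_+^2}e^{-(x+x')^2}\,\frac{x^{D-\sigma N-1}e^{-\tau x}}{\Gamma(D-\sigma N)}\,P_\theta(dx')\,dx,\qquad
\mathcal C(\sigma)=\sum_jN_j\sum_{k=1}^{j-1}\log(k-\sigma). \tag{2}
$$
Here $P_\theta$ is the law of $\sum_iw_i$, with Laplace transform $v\mapsto\exp(-s\int_\tau^{\tau+v}x^{\sigma-1}dx)$. In Sections 2.1 and 2.2 the observed multigraph is deterministic.

### 2.1. The exact MLE and concentration of the likelihood

For $\sigma<1$ and $y>0$, let $U$ have density $p(u)\propto e^{-\sigma u}$ on $[0,y]$. Denote its mean by $g$ and its standard deviation by $\varrho$, and set $\mu=(e^y-1)p(y)$. Explicitly, with the continuous extension at $\sigma=0$,
$$
g=\frac1\sigma-\frac y{e^{\sigma y}-1},\qquad \mu=\frac{\sigma(e^y-1)}{e^{\sigma y}-1}.
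$$
Consider the equations
$$
\mu(\sigma,y)=m,\qquad g(\sigma,y)=-\mathcal C'(\sigma)/N. \tag{3}
$$
They have at most one solution, by Lemma 1 below. Fix $K>1$.

**Assumption 1.** We have $m\ge1+1/K$, and (3) has a solution $(\tilde\sigma,\tilde y)$ with $-K\le\tilde\sigma\le1-1/K$.

This assumption prescribes no growth rate for $D$. When $m\to\infty$, for instance, it holds as soon as $N_1/N$ and the ratio of the geometric to the arithmetic mean of the degrees stay away from $1$ (Proposition 1). It excludes nearly regular graphs, about which we make no claim.

Define
$$
\beta=\frac D{e^{\tilde y}-1},\qquad\tilde\tau=\beta\sqrt{2/D},\qquad\tilde s=\beta\,\tilde\tau^{-\tilde\sigma},\qquad\tilde\theta=(\tilde\sigma,\log\tilde\tau,\log\tilde s).
$$
With $g$ and $\varrho$ evaluated at $(\tilde\sigma,\tilde y)$, define the norm
$$
\|h\|^2=N\varrho^2|h_1|^2+\beta|h_2|^2+N|\bar h|^2,\qquad\bar h=h_3+(\log\tilde\tau+\tilde y-g)h_1. \tag{4}
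$$

**Theorem 1.** There are $\beta_0,c,C>0$, depending only on $K$, such that the following holds for every multigraph satisfying Assumption 1 and $\beta\ge\beta_0$.

1. $L$ has a unique maximizer $\hat\theta$ in $\Theta$, and $\hat J=-\nabla^2L(\hat\theta)$ satisfies $c\|h\|^2\le\hat J(h)\le C\|h\|^2$.
2. For every $\theta\in\Theta$,
$$
L(\theta)-L(\hat\theta)\le-c\min\big(\|\theta-\hat\theta\|^2,\beta\big),\qquad
\Big|e^{L(\theta)-L(\hat\theta)}-e^{-\hat J(\theta-\hat\theta)/2}\Big|\le\frac C{\sqrt\beta}.
$$
3. $\|\hat\theta-\tilde\theta\|\le C/\sqrt\beta$.

The truncation at $\beta$ in item 2 cannot be removed. For $\sigma>0$, (2) shows that $L-s\tau^\sigma/\sigma$ is decreasing in $\tau$. Sending $\tau$ to zero therefore lowers $L$ by at most $s\tau^\sigma/\sigma$, which equals $\beta/\tilde\sigma$ at $\tilde\theta$.

Under (1), Proposition 1 gives Assumption 1 and $\beta\sim\tau_*\sqrt{D/2}$. The point $\tilde\theta$ is the approximate MLE of [13] (see Section 5.1). We thus obtain the limits of [13, Theorem 1] for the exact MLE:
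$$
|\hat\sigma-\alpha_0|\log D\to0,\qquad\hat\tau\to\tau_*,\qquad\hat s\sim\tau_*^{1-\alpha_0}\sqrt{D/2}.
$$
Item 2 also gives the concentration radii stated there for $\sigma$ and $\tau$. The radius for $s$ has an additional factor $\log D$. This factor is needed, because the coefficient of $h_1$ in $\bar h$ is then of order $\log D$.

### 2.2. The threshold for asymptotic normality of the posterior

**Assumption 2.** The prior is proper, and $\sigma,\tau,s$ are independent with positive continuous densities. The densities of $\tau$ and $s$ are regularly varying at $0$ and at $\infty$. The index of the density of $\tau$ at $0$ is $\kappa-1$, with $\kappa>0$.

Let $\Pi_t$ be the posterior law of $\theta$ given $\mathcal G_t$.

**Theorem 2.** Let $(\mathcal G_t)$ satisfy Assumption 1 with a fixed $K$, with $N\to\infty$ and $D\le N^K$. Let the prior satisfy Assumption 2.

1. If $\beta\to\infty$, then $\|\Pi_t-\mathcal N(\hat\theta,\hat J^{-1})\|_{\rm TV}\to0$.
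2. If $\beta\to\beta_\infty\in[0,\infty)$ and $\tilde\sigma\to\sigma_\infty$, then $\sigma_\infty\in(0,1)$. The posterior law of $\tau\sqrt{D/2}$ converges in total variation to the law with density proportional to
$$
x^{\kappa-1}\exp\big(\beta_\infty^{1-\sigma_\infty}x^{\sigma_\infty}/\sigma_\infty-x\big),\qquad x>0.
$$
3. There exist Gaussian laws $\mathcal N_t$ with $\|\Pi_t-\mathcal N_t\|_{\rm TV}\to0$ if and only if $\beta\to\infty$.

The proof gives three complements to item 1. It also holds in the coordinates $(\sigma,\tau,s)$, with the correspondingly rescaled covariance. If $\tilde\tau$ stays bounded, as under (1), no condition on the prior of $\tau$ at infinity is needed, so gamma priors are allowed. Finally, suppose that $\beta\ge\log^2N$ and that the log prior density of $\theta$ is Lipschitz when $\sigma$ ranges over compact sets. Then the distance is $O(\beta^{-1/2}+N^{-1/2}\log N)$.

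### 2.3. Well-specified case

Let $p_j(\alpha)=\alpha\Gamma(j-\alpha)/(j!\,\Gamma(1-\alpha))$, $j\ge1$, be the Karlin–Rouault law. Put
$$
\iota_t=\begin{cases}\sigma_0^{-2}+\sum_jp_j(\sigma_0)\sum_{k=1}^{j-1}(k-\sigma_0)^{-2},&\sigma_0>0,\\ (\log t)^2/12,&\sigma_0=0,\\ \psi'(-\sigma_0)+1/\sigma_0,&\sigma_0<0,\end{cases}
\qquad
\varsigma^2=\begin{cases}1/(1-\sigma_0),&\sigma_0\ge0,\\ \psi'(-\sigma_0)/\iota_t,&\sigma_0<0.\end{cases}
$$

**Theorem 3.** Let $\mathcal G_t$ be drawn from the model with $\theta_0=(\sigma_0,\log\tau_0,\log t)$, where $\sigma_0<1$ and $\tau_0>0$ are fixed. With probability tending to one the MLE exists and is unique. There are deterministic positive definite matrices $I_t$ such that the following hold.

1. $Z_t=I_t^{1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\mathrm{Id})$, and $I_t^{-1/2}\hat JI_t^{-1/2}\to\mathrm{Id}$ in probability. Moreover,
$$
\sqrt{N\iota_t}\,(\hat\sigma-\sigma_0)\Rightarrow\mathcal N(0,1),\qquad\sqrt{t\tau_0^{\sigma_0}}\,\log(\hat\tau/\tau_0)\Rightarrow\mathcal N(0,\varsigma^2).
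$$
2. Uniformly for bounded $u$, $L(\theta_0+I_t^{-1/2}u)-L(\theta_0)=u^\top Z_t-|u|^2/2+o_P(1)$. The model is thus locally asymptotically normal and the MLE is efficient.
3. Under Assumption 2, the coverage of equal-tailed credible intervals for $\sigma$, $\tau$ and $s$ converges to the nominal level.

In particular, $\hat\tau-\tau_0$ has exact order $t^{-1/2}$. This is the scaling used in the proof of [13, Theorem 4], although the arXiv statement displays $1/t$.

## 3. Examples of random graphs on both sides of the threshold

When $N_1<N$, let $\hat\alpha\in(0,1)$ be the solution of $\alpha\,\mathcal C'(\alpha)=-N$. Keeping only the terms $k=1$ in $\mathcal C'$ shows that $\hat\alpha\le1/(2-N_1/N)$. Let $\gamma=\log m-N^{-1}\sum_i\log d_i\ge0$.

**Proposition 1.** In each of the following cases, Assumption 1 holds for large $t$ with a fixed $K$.

1. Suppose $m\to\infty$, $\liminf\gamma>0$ and $\limsup\hat\alpha<\alpha<1$. Then $\beta\gtrsim(N/D^\alpha)^{1/(1-\alpha)}$.
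2. Suppose $m\to\infty$ and $\hat\alpha$ stays in a compact subset of $(0,1)$. Then
$$
\tilde\sigma=\hat\alpha+O(m^{-c}),\qquad\beta=\big(\hat\alpha N/D^{\hat\alpha}\big)^{1/(1-\hat\alpha)}\big(1+O(m^{-c})\big).
$$
3. Suppose $m\to\infty$ and $\gamma\to\gamma_0\in(0,\infty)$. Then $\tilde\sigma\to-r$ and $\beta\sim rN$, where $\log r-\psi(r)=\gamma_0$.
4. Suppose $N_j/N\to f_j$ for all $j$ and $m\to m_\infty=\sum_jjf_j\in(1,\infty)$. Suppose also that $\nu=\sum_jj(j-1)f_j/m_\infty\le\infty$ satisfies $\nu/(1-e^{-\nu})>m_\infty$. Then $\tilde\sigma$ converges and $\beta/N$ has a positive limit.

In case 2, the threshold of Theorem 2 is simply $N/D^{\hat\alpha}\to\infty$.

**Configuration models.** Take i.i.d. degrees from a law $(f_j)$ with $\sum_{k>j}f_k\sim Cj^{-\alpha_1}$, $\alpha_1\in(0,1)$, conditioned to be at most $N^b$, where $0<b<1/\alpha_1$. Chebyshev's inequality gives $m\asymp N^{b(1-\alpha_1)}$ and $\hat\alpha\to\alpha_0$ in probability, where $\sum_jf_j\sum_{k<j}\alpha_0/(k-\alpha_0)=1$. Condition (1) allows only the value $b(1-\alpha_1)=(1-\alpha_0)/(1+\alpha_0)$. By case 2, the posterior is asymptotically normal whenever $b(1-\alpha_1)<(1-\alpha_0)/\alpha_0$, and is not when the inequality is reversed.

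**Graphon models.** Consider $n$ nodes with edge probabilities $\rho_nW(\xi_i,\xi_j)$, where the $\xi_i$ are i.i.d. uniform and $n\rho_n/\log n\to\infty$. Suppose $W_1(x)=\int W(x,x')dx'$ is not a.e. constant and is bounded away from $0$ and $\infty$. Chernoff's bound gives $d_i\sim n\rho_nW_1(\xi_i)$ uniformly in $i$, in probability. Case 3 applies with $\gamma_0=\log\int W_1-\int\log W_1$. Hence $\hat\sigma$ has a negative limit even when $\rho_n\to0$, and under misspecification its sign does not detect sparsity.

**Bounded average degree.** Case 4 includes every limiting degree law with finite mean and infinite variance, provided the average degree converges to that mean.

**Edge-exchangeable models.** The degrees of the Hollywood process with discount $\alpha\in(0,1)$ form an Ewens–Pitman partition of $D$ points. There $N/D^\alpha$ converges almost surely to a finite positive limit, and the solution $x$ of $x\,\mathcal C'(x)=-(N-1)$ is $\alpha+O_P(D^{-\alpha/2})$ [11, Lemma 2.2 and Proposition 3.8]. This solution differs from $\hat\alpha$ by $O(1/N)$. So $\beta$ has a finite positive limit in probability, and the posterior has the non-Gaussian limit of Theorem 2.

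## 4. The case of multigraphex processes

For a multigraphex process with tail index $\alpha_0\in(0,1)$ satisfying Assumptions 2–5 of [13], Theorem 5 and Corollary 1 of that paper give, almost surely,
$$
N=t^{1+\alpha_0+o(1)},\qquad D=t^{2+o(1)},\qquad N_j/N\to p_j(\alpha_0)\quad\text{for all }j. \tag{5}
$$
To verify (1) in probability, [13] adds a second-order tail condition, which forces the slowly varying part of the tail to converge. We do not need it.

**Corollary 1.** Any family satisfying (5) satisfies Assumption 1 for large $t$, with $\beta\ge t^{1-o(1)}$. Hence Theorem 1 and item 1 of Theorem 2 apply almost surely to these multigraphex processes, for an arbitrary slowly varying factor.

## 5. Proofs of the main results

### 5.1. Factorization of the likelihood

For $v>0$ put $z=\tau+v$, $y=\log(z/\tau)$, $q=1-e^{-y}$, $a=1-\sigma$, and
$$
f=\int_0^ye^{-\sigma u}du,\qquad\lambda=s\int_\tau^zx^{\sigma-1}dx=sz^\sigma f,\qquad n_j=sz^\sigma\frac{\Gamma(j-\sigma)}{\Gamma(1-\sigma)\,j!}\,q^j.
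$$
By the binomial series, $\sum_{j\ge1}n_j=\lambda$ and $\sum_jjn_j=\lambda\mu$. Define
$$
\begin{aligned}
\ell_v(\theta)&=\mathcal C(\sigma)+N\log s+D\log v-(D-\sigma N)\log z-\lambda\\
&=\{N\log\lambda-\lambda\}+\{\mathcal C(\sigma)+D\log q-N\log f\}.
\end{aligned} \tag{6}
$$
Up to a constant this is $\sum_j(N_j\log n_j-n_j)$, the log-likelihood of independent Poisson counts.

Substituting $e^{-T^2}=e^{v^2/4-vT}e^{-(T-v/2)^2}$, with $T=x+x'$, in (2) gives
$$
L=\ell_v+v^2/4-D\log v+\log G,\qquad G(\theta)=\mathbb E\,e^{-(T-v/2)^2}\le1. \tag{7}
$$
Under $\mathbb E$, the variable $T$ is infinitely divisible, without drift, with Lévy density
$$
\big\{(D-\sigma N)x^{-1}+sx^{-1-\sigma}/\Gamma(1-\sigma)\big\}e^{-zx}.
$$

For fixed $v$, the map $\theta\mapsto(\sigma,y,\lambda)$ is a diffeomorphism onto $(-\infty,1)\times(0,\infty)^2$. For fixed $\sigma$, the probabilities $n_j/\lambda$ form an exponential family in $\log q$, whose mean $\mu$ increases from $1$ to $\infty$. In particular
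$$
\chi:=\partial_y\log\mu=a+(e^y-1)^{-1}-p(y)>0.
$$
The second bracket in (6) is strictly concave in $\log q$, and is maximal at the point $y(\sigma)$ where $\mu=m$. Call the maximum $\Psi(\sigma)$. We have $\partial_\sigma\log\mu=g-y$, $\partial_\sigma g=-\varrho^2$ and $\partial_yg=p(y)(y-g)$. Therefore
$$
y'(\sigma)=\frac{y-g}\chi>0,\qquad\Psi'=\mathcal C'+Ng,\qquad\iota:=-\frac{\Psi''}N=-\frac{\mathcal C''}N+\varrho^2-\frac{p(y)(y-g)^2}\chi. \tag{8}
$$
Critical points $\theta_v$ of $\ell_v$ thus correspond to solutions of (3), together with $\lambda=N$. At such a point $s\tau^\sigma=Np(y)=\beta$. For $v=\sqrt{2D}$ we have $\theta_v=\tilde\theta$, and we write $\ell=\ell_{\sqrt{2D}}$.

The first two lemmas hold for arbitrary real $N_j\ge0$ with $N<D<\infty$. If necessary, replace $\log(k-\sigma)$ by $\log(1-\sigma/k)$ in $\mathcal C$.

**Lemma 1.** There is a continuous function $\omega(\sigma,y)>0$, independent of the data, such that $\iota\ge\omega$ at every solution of (3). There is at most one solution. If it exists, then $\theta_v$ is the unique maximizer of $\ell_v$, and $\sup_{B^c}\ell_v\le\sup_{\partial B}\ell_v$ for every closed $B\subset\Theta$ containing $\theta_v$.

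**Lemma 2.** Let Assumption 1 hold. Evaluate all quantities at $\theta_v$, and define $\|h\|$ by (4) with $\bar h=h_3+(\log z-g)h_1$.

(a) We have $\varrho\asymp\min(y,1/|\sigma|)\gtrsim1$, $\beta\lesssim N$, $p(y)(y-g)\lesssim1$ and $p(y)(y-g)^2\lesssim\varrho$.

(b) The form $I=-\nabla^2\ell_v(\theta_v)$ satisfies, for real $h$,
$$
I(h)=N\iota h_1^2+\beta\chi\Big(qh_2+\frac{y-g}\chi h_1\Big)^2+N\big(\bar h-p(y)(1-e^{-ay})h_2\big)^2\asymp\|h\|^2. \tag{9}
$$

(c) There is $c_0>0$ such that $h\mapsto\ell_v(\theta_v+h)$ is holomorphic on $\{h\in\mathbb C^3:\|h\|\le c_0\sqrt\beta\}$, and on this ball
$$
|\ell_v(\theta_v+h)-\ell_v(\theta_v)+I(h)/2|\lesssim\|h\|^3/\sqrt\beta.
$$

**Lemma 3.** Let Assumption 1 hold and $v=\sqrt{2D}$. There are a number $0<V\lesssim1$ and a real linear form $M_1$, with $|M_1(h)|\lesssim m^{-1/2}\|h\|$, having the following property. Put
$$
G_0(h)=(1+2V)^{-1/2}\exp\{-M_1(h)^2/(1+2V)\}.
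$$
After reducing $c_0$, the function $G(\tilde\theta+h)$ is holomorphic on the same ball. There $|G(\tilde\theta+h)-G_0(h)|$ is at most $C\beta^{-1/2}(1+\|h\|^2)$ for real $h$, and at most $C_R\beta^{-1/2}$ for complex $h$ with $\|h\|\le R$.

The function maximized in [13] is, up to a constant, $\min_{v>0}\{\ell_v+v^2/4-D\log v\}$. The expression in braces is convex in $v$. At $\tilde\theta$ it is stationary at $v=\sqrt{2D}$, since $\ell_v$ depends on $v$ only through $(y,\lambda)$. Lemma 1 then shows that $\tilde\theta$ is the unique maximizer of that function.

### 5.2. Proof of Theorem 1

Take $v=\sqrt{2D}$ and set
$$
J(h)=I(h)+\frac{2M_1(h)^2}{1+2V},\qquad L_*=\ell(\tilde\theta)+\frac{v^2}4-D\log v-\frac12\log(1+2V).
$$
Then $J=(1+O(1/m))I\asymp\|\cdot\|^2$.

Choose $c_1\le c_0$ so that the remainder in Lemma 2(c) is at most $I(h)/4$ on the real ball $B=\{\tilde\theta+h:\|h\|\le c_1\sqrt\beta\}$. Lemma 1 extends the resulting bound on $\partial B$ to $B^c$. Since $G\le1$,
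$$
L(\tilde\theta+h)-L_*\le C-c\min(\|h\|^2,\beta)\qquad\text{on }\Theta. \tag{10}
$$
By (7) and Lemmas 2 and 3,
$$
\big|e^{L(\tilde\theta+h)-L_*}-e^{-J(h)/2}\big|\lesssim\beta^{-1/2}e^{-c\|h\|^2}\qquad\text{on }B. \tag{11}
$$
For $\beta_0$ large, (11) gives $L(\tilde\theta)\ge L_*-1$. Fix $R=R(K)$ large, and then increase $\beta_0$. By (10),
$$
L(\tilde\theta+h)-L(\tilde\theta)\le-\tfrac c2\min(\|h\|^2,\beta)\qquad\text{for }\|h\|\ge R. \tag{12}
$$
So the maximum of $L$ is attained, and only in $\|h\|<R$.

On the complex ball $\|h\|\le2R$, the modulus of $G_0$ is bounded below. Hence $L(\tilde\theta+h)-L_*+J(h)/2$ is holomorphic there and is $O(\beta^{-1/2})$. By Cauchy's inequalities, its first two derivatives, measured in $\|\cdot\|$, are $O(\beta^{-1/2})$ on $\|h\|\le R$. Thus $L$ is strongly concave on this real ball, its maximizer is unique, and
$$
\|\hat\theta-\tilde\theta\|\lesssim\beta^{-1/2},\qquad\hat J=(1+O(\beta^{-1/2}))J,\qquad L(\hat\theta)=L_*+O(\beta^{-1/2}). \tag{13}
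$$
This proves items 1 and 3. The first bound in item 2 follows from strong concavity and (12). The second follows from (10), (11) and (13). ∎

### 5.3. Proof of Theorem 2

Since $m\ge\mu(1-1/K,\tilde y)\gtrsim e^{\tilde y/K}$, we have $\tilde y\lesssim\log N$. It follows that $|\log\tilde\tau|+|\log\tilde s|\lesssim\log N$ and $\det J\le N^C$. The Euclidean norm also satisfies
$$
|h|\lesssim(\beta^{-1/2}+N^{-1/2}\log N)\|h\|. \tag{14}
$$
Write the prior density of $\theta$ as $\pi=\pi_1\otimes\pi_2\otimes\pi_3$. By the uniform convergence theorem for regularly varying functions [4, Theorem 1.2.1], $\log\pi_2$ and $\log\pi_3$ are uniformly continuous on $\mathbb R$. Hence $\pi(\tilde\theta)\ge N^{-C}$, and $\pi(\tilde\theta+h)/\pi(\tilde\theta)\le Ce^{C|h|}$ on $B$.

*Step 1: the posterior on $B$.* Suppose $\beta\to\infty$. By (14), the prior ratio tends to $1$ for bounded $\|h\|$. Using (11) and dominated convergence in the variable $J^{1/2}h$, we get
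$$
\|\Pi_t(\cdot\mid B)-\mathcal N(\tilde\theta,J^{-1})\|_{\rm TV}\to0.
$$
By (13) we may replace $(\tilde\theta,J)$ by $(\hat\theta,\hat J)$. For item 1 it remains to show that $\Pi_t(B^c)\to0$. By (10), $\Pi_t(B^c)\lesssim N^Ce^{-c\beta}$, which suffices when $\beta\ge\log^2N$. In that case (11) and (14) also give the stated rate for Lipschitz log priors.

*Step 2: an expansion for $\beta\le\log^2N$.* Here we do not assume $\beta\to\infty$. We have
$$
\frac{e^{\tilde\sigma\tilde y}-1}{\tilde\sigma\tilde y}=\frac N{\beta\tilde y}\gtrsim\frac N{\log^3N}.
$$
So $\tilde\sigma\tilde y\ge\frac12\log N$ eventually. This gives $\tilde\sigma\gtrsim1$, $\varrho\asymp1$, $g\lesssim1$ and $m\ge N^c$.

Put $x=\tau\sqrt{D/2}$ and, for $\sigma>0$, $w=\log\{sv^\sigma/(\sigma N)\}$, with $v=\sqrt{2D}$. Then (6) reads
$$
\ell=\mathcal C(\sigma)+N\log(\sigma N)+Nw-(D-\sigma N)\log(1+x/D)-Ne^w\{(1+x/D)^\sigma-(x/D)^\sigma\}.
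$$
At $\tilde\theta$ we have $x=\beta$. The identities $\tilde s\tilde\tau^{\tilde\sigma}=\beta$ and $\lambda=N$ give
$$
Ne^{\tilde w}D^{-\tilde\sigma}=\beta^{1-\tilde\sigma}/\tilde\sigma,\qquad\tilde w=O(\beta/N).
$$
At $\tilde\sigma$, the function $\mathcal C(\sigma)+N\log\sigma$ has first derivative $\beta\tilde y/\tilde\sigma=O(\log^3N)$ and second derivative $-N\iota_*$, with $\iota_*\asymp1$. Its third derivative is $O(N)$ nearby. Consider
$$
B'=\{|\sigma-\tilde\sigma|\vee|w|\le N^{-1/2}\log N,\ 0<x\le\log^3N\}.
$$
Taylor expansion gives, uniformly on $B'$,
$$
\ell=\mathrm{const}-\tfrac12N\iota_*(\sigma-\tilde\sigma)^2-\tfrac12Nw^2+\varphi(x)+o(1),\qquad\varphi(x)=\beta^{1-\tilde\sigma}x^{\tilde\sigma}/\tilde\sigma-x. \tag{15}
$$
Indeed, each omitted term is $O((N^{-1/2}+m^{-1})\log^CN)$.

On $B'$, the variable $T-v/2$ in (7) has mean $\{\sigma N(e^w(1+x/D)^\sigma-1)-x\}/z=o(1)$, variance $1/2+o(1)$ and third cumulant $O(D^{-1/2})$. It is infinitely divisible with positive jumps, so it converges in law to $\mathcal N(0,1/2)$. Hence $G\to2^{-1/2}$ uniformly on $B'$, and (15) also holds for $L$.

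The function $\varphi$ is maximal at $\beta$, with $\varphi(\beta)\ge0$, and $\varphi(\log^3N)\le-\frac12\log^3N$ eventually. So $\ell\le\ell(\tilde\theta)-c\log^2N$ on $\partial B'$, and also outside $B'$ by Lemma 1. On the other hand, $L\ge L(\tilde\theta)-C$ on the set where $|\sigma-\tilde\sigma|$, $|w|$ and $|\log(x/\beta)|$ are at most $N^{-1/2}$. This set has prior mass at least $N^{-C}$. Therefore $\Pi_t(B')\to1$.

The map $\theta\mapsto(\sigma,\log x,w)$ has Jacobian one, and $\pi_1\pi_3$ is constant on $B'$ up to a factor $1+o(1)$. Thus, up to $o(1)$ in total variation, $\sigma,w,x$ are independent under the posterior. The first two are Gaussian with means $\tilde\sigma$ and $0$ and variances of order $1/N$. Writing $\pi_\tau$ for the prior density of $\tau$, the third has density proportional to
$$
\pi_\tau(x\sqrt{2/D})\,e^{\varphi(x)}\,\mathbf 1\{x\le\log^3N\}. \tag{16}
$$

*Step 3: conclusion.* We use Potter's bound [4, Theorem 1.5.6]. For $\tau$ and $u\tau$ small enough,
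$$
\pi_\tau(u\tau)/\pi_\tau(\tau)\le2u^{\kappa-1}\max(u^{\kappa/2},u^{-\kappa/2}).
$$
Dividing (16) by $\pi_\tau(\sqrt{2/D})$ and applying dominated convergence proves item 2.

Suppose now that $\beta\to\infty$ with $\beta\le\log^2N$. Under (16), $h_2=\log(x/\beta)$ has density proportional to $\pi_2(\log\tilde\tau+u)e^{-\beta\vartheta(u)}$ on its range, where
$$
\vartheta(u)=e^u-1-(e^{\tilde\sigma u}-1)/\tilde\sigma.
$$
We have $\vartheta\asymp u^2$ on $[-1,1]$, $\vartheta\gtrsim1$ for $u\le-1$, and $\vartheta\gtrsim u$ for $u\ge1$. By Potter's bound, $|h_2|>\epsilon$ has probability $O(\sqrt\beta\,e^{-c_\epsilon\beta})$ for each $\epsilon>0$. Moreover, $h_1$ and
$$
\bar h=w-\tilde w+\log(\sigma/\tilde\sigma)+\{\log(1+\beta/D)-g\}h_1
$$
are $O(N^{-1/2})$ in posterior probability. Hence $\|h\|^2=o(\beta)$ in posterior probability, and $\Pi_t(B^c)\to0$. This completes item 1.

To pass to the coordinates $(\sigma,\tau,s)$, consider the map $h\mapsto(h_1,e^{h_2}-1,e^{h_3}-1)$. For bounded $\|h\|$ it differs from the identity by $O(\beta^{-1/2}+N^{-1/2}\log^2N)$ in the norm $\|\cdot\|$, and its Jacobian tends to one. It therefore preserves the Gaussian approximation.

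Finally, if $\beta\not\to\infty$, item 2 applies along a subsequence. A translate of the posterior of $\log\tau$ then converges to a non-Gaussian law. Weak limits of Gaussian laws are Gaussian, so item 3 follows. ∎

### 5.4. Proof of Theorem 3

*Step 1: a random time.* Let $W=\sum_iw_i$, so that $W/t\to\tau_0^{\sigma_0-1}$ in probability. Given the weights, $D/2$ is Poisson$(W^2)$, and the $D$ endpoints of the edges are i.i.d. with probabilities $w_i/W$.

Attach to node $i$ a Poisson clock of rate $w_i$, the clocks and $D$ being conditionally independent. Let $N_j(v)$ be the number of clocks that have rung exactly $j$ times by time $v$, and let $v_*$ be the time of the $D$th ring overall. We may realize the degree counts of $\mathcal G_t$ as $N_j(v_*)$. Since $Wv_*$ is conditionally Gamma$(D,1)$,
$$
\delta:=\log(\sqrt{2D}/v_*)=O_P(1/t),\qquad v_*/v_t\to1\ \text{in probability},\qquad v_t:=2t\tau_0^{\sigma_0-1}. \tag{17}
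$$
Choose deterministic $v_\pm=v_t(1\pm o(1))$ with $\mathbb P(v_-\le v_*\le v_+)\to1$.

For fixed $v$, the $N_j(v)$ are independent Poisson variables with means $n_j(v)$, the values of $n_j$ at $\theta_0$. In this proof $\ell_v$ is computed from the $N_j(v)$, and $\bar\ell_v$ from their means. Bars also denote the corresponding versions of $N$, $D$ and $\mathcal C$.

The critical point of $\bar\ell_v$ is $\theta_0$, and Lemma 2 applies to it with $\beta=t\tau_0^{\sigma_0}$. Let $I^{(v)}$ be the form (9) for $\bar\ell_v$. It is the covariance of the score
$$
\Delta_v=\nabla\ell_v(\theta_0)=\sum_j\big(N_j(v)-n_j(v)\big)\nabla\log n_j(v).
$$
Set $I_t=I^{(v_t)}$, and use the associated norm (4).

*Step 2: the information.* Uniformly in $v\in[v_-,v_+]$ we have $y=\log t+O(1)$, and (8) gives $\iota\sim\iota_t$:

- If $\sigma_0>0$, then $n_j/\bar N\to p_j(\sigma_0)$, $\varrho\to1/\sigma_0$ and $p(y)(y-g)^2\to0$.
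- If $\sigma_0=0$, then $\varrho^2=y^2/12$ and the other terms are $O(y)$.
- If $\sigma_0=-r<0$, the three terms tend to $\psi'(1+r)$, $r^{-2}$ and $-r^{-1}$.

As $v$ ranges over $[v_-,v_+]$, the quantities $y$, $\log z$ and $g$ vary by $o(1)$. The quantities $\bar N,p(y),q,\chi,\iota$ vary by factors $1+o(1)$. So (9) and Lemma 2(a) give, uniformly,
$$
I^{(v)}=(1+o(1))I_t. \tag{18}
$$
Inverting the triangular form (9) gives
$$
(I_t^{-1})_{11}\sim\frac1{\bar N\iota_t},\qquad(I_t^{-1})_{22}=\frac1{q^2\beta}\Big(\frac1\chi+\frac{p(y)(y-g)^2}{\chi^2\iota}\Big)\sim\frac{\varsigma^2}{t\tau_0^{\sigma_0}}. \tag{19}
$$

*Step 3: the score.* Put $H_j=\sum_{k=1}^{j-1}(k-\sigma_0)^{-1}=\log j+O(1)$. Then
$$
h^\top\nabla\log n_j=\bar h+(g-H_j)h_1-(j-\sigma_0)e^{-y}h_2.
$$
From $n_j\asymp tz^{\sigma_0}j^{-1-\sigma_0}q^j$ we obtain
$$
\sum_jn_j(je^{-y})^3\lesssim\beta,\qquad\sum_jn_j|H_j-g|^3\lesssim\bar N\varrho^3.
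$$
For the second bound, use $g=O(1)$ if $\sigma_0>0$, use $g=y/2$ and $\bar N=ty$ if $\sigma_0=0$, and use $g=y+O(1)$ if $\sigma_0<0$. It follows that
$$
\sum_jn_j|h^\top\nabla\log n_j|^3\lesssim\beta^{-1/2}\|h\|^3.
$$
Expanding the characteristic function of the Poisson sum gives $I_t^{-1/2}\Delta_{v_t}\Rightarrow\mathcal N(0,\mathrm{Id})$.

We pass to $v_*$ as in Anscombe's theorem [1]. Given the counts at time $v$, the ring times are i.i.d. uniform on $[0,v]$, whatever $\theta$ is. Thus $e^{\ell_v(\theta)-\ell_v(\theta_0)}$ is the likelihood ratio of the whole path $(N_j(u))_{j\ge1,\,u\le v}$, and it is a martingale in $v$. We may differentiate in $L^2$ at $\theta_0$, because $\sum_j|n_j(\theta)|^2/n_j(\theta_0)$ is bounded on a complex neighbourhood. Hence $(\Delta_v)$ is a square-integrable martingale. By Doob's inequality and (18),
$$
\mathbb E\sup_{v_-\le v\le v_+}|h^\top(\Delta_v-\Delta_{v_-})|^2\le4\{I^{(v_+)}(h)-I^{(v_-)}(h)\}=o(I_t(h)).
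$$
Therefore $I_t^{-1/2}(\Delta_{v_*}-\Delta_{v_t})=o_P(1)$.

*Step 4: the estimator.* For $k\ge0$, the count $N_{>k}(v)=\sum_{j>k}N_j(v)$ is Poisson and nondecreasing in $v$. Its mean $n_{>k}(v)=\bar N-\sum_{j\le k}n_j(v)$ varies by $o(\bar N)$ on $[v_-,v_+]$. Comparing with $v_\pm$ gives $N_{>k}(v_*)-n_{>k}(v_*)=o_P(\bar N)$ for each $k$. Each of these differences is bounded by $N+\bar N$. So, at $v_*$,
$$
|N-\bar N|+\sum_{k\ge1}k^{-2}|N_{>k}-n_{>k}|=o_P(\bar N).
$$
Also $D/\bar D\to1$ in probability, since $\bar D=tv_*\tau_0^{\sigma_0-1}$. Up to a constant,
$$
\ell_{v_*}-\bar\ell_{v_*}=(\mathcal C-\bar{\mathcal C})(\sigma)+(N-\bar N)(\log s+\sigma\log z)-(D-\bar D)\log z.
$$
For bounded $\|h\|$, its remainder after the linear term at $\theta_0$ is therefore
$$
o_P\big(\bar N|h_1|^2+\bar Ne^{-y}|h_1h_2|+\bar De^{-y}|h_2|^2\big)=o_P(1),
$$
because $\bar Ne^{-y}\le\bar De^{-y}\le\beta$. With Lemma 2(c) and (18), this gives
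$$
\ell_{v_*}(\theta_0+h)-\ell_{v_*}(\theta_0)=h^\top\Delta_{v_t}-I_t(h)/2+o_P(1),
$$
uniformly on complex balls of bounded radius.

With probability tending to one, $\ell_{v_*}$ thus has a local maximum $\theta_{v_*}$ within $o_P(1)$ of $\theta_0+I_t^{-1}\Delta_{v_t}$ in the norm $\|\cdot\|$. By Cauchy's inequalities its Hessian there is $-(1+o_P(1))I_t$. This critical point provides the solution of (3). Hence $\mathcal G_t$ satisfies Assumption 1 with probability tending to one, and its statistic $\beta$ is $(1+o_P(1))t\tau_0^{\sigma_0}$.

For fixed data, (6) depends only on $(\sigma,\tau/v,sv^\sigma)$. Hence $\ell(\theta+\delta(0,1,-\sigma))=\ell_{v_*}(\theta)$. By (17) and $\bar N=o(t^2)$,
$$
\|\tilde\theta-\theta_{v_*}\|\lesssim|\delta|\sqrt{\bar N}=o_P(1).
$$
The linear part of this change of variables is $\mathrm{Id}+O(|\delta|)$ in the operator norm of $\|\cdot\|$. Since $m\to\infty$, (13) now yields
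$$
Z_t=I_t^{-1/2}\Delta_{v_t}+o_P(1),\qquad\hat J=(1+o_P(1))I_t.
$$
Together with (19) this proves item 1. Item 2 then follows from item 2 of Theorem 1.

Finally, $D=O_P(t^2)$, and $N\gtrsim t$ with probability tending to one. So Theorem 2 applies in probability, by a subsequence argument. The posterior quantiles of the coordinate $\theta_k$ are $\hat\theta_k+(\zeta+o_P(1))(I_t^{-1})_{kk}^{1/2}$, where $\zeta$ is the corresponding standard normal quantile. Item 3 follows from item 1. ∎

### 5.5. Proofs of Proposition 1 and Corollary 1

In each case we locate a sign change of $\Psi'$. Suppose first that $m\to\infty$. For $\sigma\in(0,1)$ we have $y(\sigma)\ge y(0)\ge\log m$, and
$$
\Psi'(\sigma)=\mathcal C'(\sigma)+\frac N\sigma-\frac{Ny}{e^{\sigma y}-1}.
$$
In particular $\Psi'(\hat\alpha)<0$. Uniformly on compact subsets of $(0,1)$, the last term is $O(Nm^{-c})$, and
$$
m=\sigma e^{(1-\sigma)y(\sigma)}\big(1+O(m^{-c})\big). \tag{20}
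$$
The derivative of $\mathcal C'+N/\sigma$ is at most $-N$. This gives $\tilde\sigma=\hat\alpha+O(m^{-c})$ in case 2, and (20) gives the formula for $\beta$.

At $\sigma=-r<0$ we have $m\sim re^y$, so $g=\log m-\log r-1/r+o(1)$. Also
$$
-\mathcal C'(-r)=\sum_i\{\psi(d_i+r)-\psi(1+r)\},\qquad|\psi(d+r)-\log d|\le C_r/d.
$$
The number $\gamma$ is the average of the nonnegative terms $d_i/m-1-\log(d_i/m)$. Hence the fraction of degrees at most $\sqrt m$ is $O(\gamma/\log m)$, and
$$
\Psi'(-r)/N=\gamma(1+o(1))-\{\log r-\psi(r)\}+o(1).
$$
The function $\log r-\psi(r)$ decreases from $\infty$ to $0$. Case 3 follows, since $\beta=Np(\tilde y)$. In case 1 we get $-r<\tilde\sigma<\hat\alpha$ for a large fixed $r$. Then $\beta\ge De^{-y(\alpha)}$, and (20) gives the bound.

In case 4, $\Psi'/N$ converges pointwise to its version for the law $(f_j)$. By Lemma 1 it suffices to show that this limit has a zero. In the notation of Appendix A.1 the limit is $g-S_1$, which tends to $-\infty$ as $\sigma\uparrow1$.

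As $a\to\infty$, the constraint $\mu=m_\infty$ gives $y\to0$ and $ay\to b$, where $b/(1-e^{-b})=m_\infty$. So $aU$ converges to the law with density proportional to $e^x$ on $[0,b]$. By (21) below,
$$
2a^2(S_0/a-g)=2a^2\,\mathbb E(e^U-1-U)\to m_\infty(b-2)+2.
$$
By monotone convergence,
$$
2a^2(S_0/a-S_1)\to2\sum_kkR_k=m_\infty(\nu-2)+2.
$$
The hypothesis says that $\nu>b$. So $g-S_1>0$ for large $a$, which proves case 4.

Under (5) we have $m\to\infty$ and $\gamma\ge(N_1/N)(\log m-1)\to\infty$. The Karlin–Rouault score has mean zero, that is, $\sum_jp_j(\alpha_0)\sum_{k<j}(k-\alpha_0)^{-1}=1/\alpha_0$. For $\alpha>\alpha_0$, Fatou's lemma then gives $\liminf(-\mathcal C'(\alpha)/N)>1/\alpha$. Thus $\limsup\hat\alpha\le\alpha_0$. Applying case 1 and letting $\alpha\downarrow\alpha_0$ proves Corollary 1. ∎

## Appendix A. Auxiliary results

### A.1. Proof of Lemma 1

For $k\ge0$ let $R_k=N^{-1}\sum_{j\ge k+2}N_j$, and put $S_i=\sum_kR_k(a+k)^{-i}$. Then $S_0=m-1$, $S_1=-\mathcal C'/N$ and $S_2=-\mathcal C''/N$. A dot denotes differentiation in $a$ along the curve $\mu=m$, so that $\iota=S_2+\dot g$. On this curve, direct integration gives
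$$
A:=\mathbb E(e^U-1)=(m-1)/a. \tag{21}
$$
Let $F(u)=(e^u-1)/u$, and define $u_*>0$ by $F(u_*)=A/g$. We take
$$
\omega=\dot g+Ae^{-u_*}/a.
$$
By (8), this is a continuous function of $(\sigma,y)$ alone.

*Positivity of $\omega$.* Put $b=-\sigma y$. Since $m=F(y)/F(-b)$ and $\dot y<0$, we have $\dot b>0$. The density of $U/y$ is proportional to $e^{bx}$ on $[0,1]$. So for smooth $\phi$,
$$
\frac d{da}\mathbb E\phi(U)=\frac{\dot y}y\,\mathbb E[U\phi'(U)]+\frac{\dot b}y\,\mathrm{Cov}(U,\phi(U)).
$$
Apply this to $\phi(u)=u$ and $\phi(u)=e^u$, use $\dot A=-A/a$, and eliminate $\dot y$. This gives
$$
\dot g=-\frac{gA}{a\,\mathbb E[Ue^U]}+\frac{\dot b}y\Big\{\varrho^2-\frac{g\,\mathrm{Cov}(U,e^U)}{\mathbb E[Ue^U]}\Big\}. \tag{22}
$$

Consider the Stein kernel $\mathsf k(u)=p(u)^{-1}\int_0^u(g-x)p(x)dx$. It satisfies $\mathrm{Cov}(U,\phi(U))=\mathbb E[\mathsf k(U)\phi'(U)]$. From $\mathsf k'-\sigma\mathsf k=g-u$ we get $\mathsf k'''=\sigma\mathsf k''$, so $\mathsf k''$ has constant sign. Since $\mathsf k$ vanishes at $0$ and $y$ and is positive in between, it is strictly concave. Hence $\mathsf k(u)/u$ is strictly decreasing.

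Under the size-biased law $\mathbb E^*$ of $U$, the variables $\mathsf k(U)/U$ and $e^U$ therefore have negative covariance. This says exactly that the bracket in (22) is positive.

Next, $e^u$ is a convex function of $F(u)$, because $e^u/F'(u)=1/\int_0^1xe^{-(1-x)u}dx$ is increasing. Since $\mathbb E^*F(U)=F(u_*)$, Jensen's inequality gives $\mathbb E[Ue^U]/g=\mathbb E^*e^U\ge e^{u_*}$. With (22) this proves $\omega>0$.

*A moment inequality.* Let
$$
\Lambda(x)=\int_0^1\frac{x\,dr}{r+(1-r)x}.
$$
This function is increasing and concave, and $\Lambda(e^{-u})=1/F(u)$. We claim that if $Y$ has a nonincreasing probability mass function on $\{0,1,\dots\}$, then
$$
\mathbb E\frac a{a+Y}\le\Lambda\Big(\mathbb E\frac{a^2}{(a+Y)^2}\Big). \tag{23}
$$
Such a law is a mixture of uniform laws on sets $\{0,\dots,n-1\}$. By concavity we may assume that $Y$ is uniform. The case $n=1$ is trivial, so let $n\ge2$.

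Choose $x>0$ so that $X$, uniform on $[0,x]$, satisfies $\mathbb E(a+X)^{-1}=\mathbb E(a+Y)^{-1}$. For convex $\phi$ the trapezoidal rule gives $(n-1)^{-1}\int_0^{n-1}\phi\le\mathbb E\phi(Y)$. Hence $x\le n-1$. Equality holds in (23) for $X$, so it remains to prove that $\mathbb E(a+Y)^{-2}\ge\mathbb E(a+X)^{-2}$.

We count signs as in [12]. Add an independent uniform variable on $[0,1]$ to both $Y$ and $X$. The first sum is uniform on $[0,n]$, and the second has a unimodal density supported in $[0,n]$. The difference of the densities thus has at most two sign changes. The Laplace transform of a nonzero, compactly supported, piecewise continuous function has at most as many real zeros as the function has sign changes [10]. One zero is at the origin. Therefore
$$
E(r)=\mathbb Ee^{-rY}-\mathbb Ee^{-rX}
$$
has at most one positive zero. Now $E(\infty)=1/n$ and $\int_0^\infty e^{-ar}E(r)dr=0$, so $E$ changes sign from negative to positive at some $r_0>0$. Consequently
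$$
\mathbb E(a+Y)^{-2}-\mathbb E(a+X)^{-2}=\int_0^\infty(r-r_0)e^{-ar}E(r)\,dr>0,
$$
which proves (23).

*Conclusion.* At a solution of (3) we have $S_0=aA$ and $S_1=g$. Taking $\mathbb P(Y=k)=R_k/S_0$ in (23) gives $\Lambda(e^{-u_*})\le\Lambda(aS_2/A)$. Hence $S_2\ge Ae^{-u_*}/a$, that is, $\iota\ge\omega$.

Every zero of $\Psi'$ is thus a strict downcrossing, so there is at most one. Suppose it exists. Starting from any point, move $\lambda$ to $N$, then $y$ to $y(\sigma)$, then $\sigma$ to $\tilde\sigma$ along the curve. The function $\ell_v$ increases along this path, and a path from $B^c$ must meet $\partial B$. This proves the remaining claims. ∎

### A.2. Proof of Lemma 2

(a) From $\mu(-K,y)\ge m\ge1+1/K$ we get $y\gtrsim1$ and $q\asymp1$. If $|\sigma|y\le1$, then $p\asymp1/y$ and $\varrho\asymp y$. Otherwise $\varrho\asymp1/|\sigma|$, and $p$ decays at rate $|\sigma|$ from an endpoint lying within $1/|\sigma|$ of $g$. In both cases
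$$
p(u)\lesssim\varrho^{-1}e^{-c|u-g|/\varrho},\qquad0\le u\le y. \tag{24}
$$
This gives (a). We also record that $p(0)e^{-y}=p(y)e^{-ay}\le p(y)$ and $Ne^{-y}\le De^{-y}\le\beta$.

(b) In the coordinates $(\sigma,y,\log\lambda)$, minus the Hessian of (6) at the critical point is
$$
N\iota\,d\sigma^2+\beta\chi\,(dy-y'(\sigma)d\sigma)^2+N(d\log\lambda)^2.
$$
We have $dy=-qh_2$. Differentiating $\lambda=\int_{\log\tau}^{\log z}se^{\sigma x}dx$ gives $d\log\lambda=\bar h-p(y)(1-e^{-ay})h_2$. This proves the identity in (9).

Next we show that $\chi\asymp1$ and $\iota\asymp\varrho^2$. The upper bounds are immediate from the definitions. For the lower bounds it suffices to consider sequences with $\sigma\to\sigma_\infty\in[-K,1-1/K]$ and $y\to y_\infty\in(0,\infty]$. If $y_\infty<\infty$, we use the continuity and positivity of $\chi$ and $\omega$.

If $y_\infty=\infty$, then $p(y)\to\max(-\sigma_\infty,0)$, so $\chi\to\min(1,1-\sigma_\infty)>0$. There are two cases for $\iota$.

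- If $\sigma_\infty\ge0$, then $p(y)(y-g)^2=o(\varrho^2)$. This is direct for $\sigma_\infty>0$, and follows from (a) and $\varrho\to\infty$ for $\sigma_\infty=0$. Hence $\iota\ge\dot g\sim\varrho^2$.
- If $\sigma_\infty=-r<0$, then $\varrho\to1/r$, $\dot g\to r^{-2}-r^{-1}$ and $u_*\sim g\sim y$. So $Ae^{-u_*}=g(1-e^{-u_*})/u_*\to1$, and $\omega\to1/\{r^2(1+r)\}>0$.

In the variables $(\sqrt N\varrho h_1,\sqrt\beta h_2,\sqrt N\bar h)$, the three linear forms in (9) have a triangular matrix. Its diagonal entries are of order one, and its other entries are bounded by (a). This proves (b).

(c) Let $h\in\mathbb C^3$ with $\|h\|\le2c_0\sqrt\beta$, and put $\epsilon=\|h\|/\sqrt N$. Then $\epsilon$, $|h_1|$ and $|h_2|$ are $O(c_0)$. The increment of $\log z$ is
$$
\eta=\log\{1+e^{-y}(e^{h_2}-1)\}=e^{-y}h_2+O(e^{-y}|h_2|^2).
$$
Put $l(u)=\bar h+(g-u)h_1$, so that $|l(u)|\le\epsilon(1+|u-g|/\varrho)$. Extend $p$ to an entire function. Then
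$$
\begin{aligned}
\ell_v(\theta_v+h)-\ell_v(\theta_v)={}&\mathcal C(\sigma+h_1)-\mathcal C(\sigma)+Nl(0)-(D-\sigma N-h_1N)\eta\\
&+N-N\int_{-\eta}^{y-h_2}p(u)e^{l(u)}du,
\end{aligned}
$$
which is holomorphic for $c_0$ small. We check that each term differs from its affine part by $O(\|h\|^2)$.

For $\mathcal C$ the difference is $O(N|h_1|^2)$. For the term in $\eta$ it is $O(De^{-y}|h_2|^2+Ne^{-y}|h_1h_2|)$. For the integral over $[0,y]$, (24) bounds it by $N\,\mathbb E[|l(U)|^2e^{|l(U)|}]\lesssim N\epsilon^2$. For $u_0\in\{0,y\}$ and $|u-u_0|\le1$, (24) also gives
$$
|p(u)e^{l(u)}-p(u_0)|\lesssim p(u_0)|u-u_0|+\epsilon\sqrt{p(u_0)}. \tag{25}
$$
Since $p(0)e^{-y}\le p(y)=\beta/N$, the two end pieces of the integral contribute $O(\beta|h_2|^2+\sqrt\beta\,|h_2|\,\|h\|)$.

The affine parts cancel because $\theta_v$ is critical. So the increment of $\ell_v$ is $O(\beta)$ on the complex ball of radius $2c_0\sqrt\beta$. Cauchy's inequalities along complex lines give the third-order remainder on the ball of half that radius. ∎

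### A.3. Proof of Lemma 3

We keep the notation of Appendix A.2(c), with $v=\sqrt{2D}$. Let
$$
M=\mathbb ET-\frac v2=\frac{D-\sigma N+sz^\sigma}z-\frac v2,\qquad\Phi_\theta(\xi)=\log\mathbb Ee^{i\xi(T-\mathbb ET)}.
$$
Fourier inversion of the Gaussian factor, as in [13], gives
$$
G(\theta)=\frac1{2\sqrt\pi}\int_{\mathbb R}\exp\{-\xi^2/4+i\xi M+\Phi_\theta(\xi)\}\,d\xi. \tag{26}
$$

At $v=\sqrt{2D}$ we have $M=-\partial_v\ell_v$, which vanishes at $\tilde\theta$. At $\tilde\theta+h$ we have $sz^\sigma=Np(-\eta)e^{l(-\eta)}$, and by (25) this differs from $Np(0)$ by $O(\sqrt N\|h\|)$. Since $v\tilde\tau/2=\beta$,
$$
zM=-Nh_1+\{sz^\sigma-Np(0)\}-\beta(e^{h_2}-1)=O(\sqrt N\|h\|).
$$
As $|z|\asymp\sqrt D$, we get $|M|\lesssim m^{-1/2}\|h\|$ on the complex ball. Let $M_1$ be the linear part of $M$. Cauchy's inequalities give $|M_1(h)|\lesssim m^{-1/2}\|h\|$ and $|M-M_1|\lesssim\|h\|^2/\sqrt\beta$.

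Next, $\Phi_\theta(0)=\Phi_\theta'(0)=0$ and
$$
\Phi_\theta''(\xi)=-\frac D{z^2}\Big\{\Big(1-\frac\sigma m\Big)\Big(1-\frac{i\xi}z\Big)^{-2}+(1-\sigma)\frac{sz^\sigma}D\Big(1-\frac{i\xi}z\Big)^{\sigma-2}\Big\}.
$$
View the right side as a function of $(\sigma,\eta,sz^\sigma/D)$. It is holomorphic and bounded, uniformly in real $\xi$, on the polydisc of radius $1/2$ around its value at $\tilde\theta$. Indeed, there $|1-i\xi/z|\ge\cos(\arg z)\ge1/2$ and $\Re\sigma<2$. Hence
$$
|\Phi_\theta(\xi)-\Phi_{\tilde\theta}(\xi)|\lesssim\xi^2\|h\|/\sqrt\beta.
$$
Put $V=-\Phi_{\tilde\theta}''(0)\lesssim1$. Since $|\Phi_{\tilde\theta}'''|\lesssim D^{-1/2}\lesssim\beta^{-1/2}$, we also have $|\Phi_{\tilde\theta}(\xi)+V\xi^2/2|\lesssim|\xi|^3/\sqrt\beta$.

Because $\Re\Phi_{\tilde\theta}\le0$, a small enough $c_0$ ensures that $\Re\Phi_\theta(\xi)\le\xi^2/8$. So (26) is holomorphic on the ball. Replacing $(M,\Phi_\theta)$ by $(M_1,-V\xi^2/2)$ in (26) gives $G_0(h)$. The two integrands differ by at most
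$$
C\beta^{-1/2}\big(|\xi|\|h\|^2+\xi^2\|h\|+|\xi|^3\big)\exp\{-\xi^2/8+|\xi|(|\Im M|+|\Im M_1|)\}.
$$
The imaginary parts vanish for real $h$, and are $O(R)$ for $\|h\|\le R$. Integrating in $\xi$ proves both bounds. ∎

## References

Numbered statements in [11] and [13] refer to the arXiv versions.

[1] Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48** 600–607.

[2] Ascolani, F., Beraha, M. and Favaro, S. (2026). Asymptotic regimes for maximum likelihood estimation in the Ewens–Pitman model: when the strength parameter matters. arXiv:2606.13554.

[3] Balocchi, C., Favaro, S. and Naulet, Z. (2026). Bayesian nonparametric inference for "species-sampling" problems. *Statist. Sci.* **41** 227–246.

[4] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

[5] Caron, F. and Fox, E. B. (2017). Sparse graphs using exchangeable random measures. *J. R. Stat. Soc. Ser. B* **79** 1295–1366.

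[6] Caron, F., Panero, F. and Rousseau, J. On sparsity, power-law and clustering properties of graphex processes. arXiv:1708.03120.

[7] Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* **113** 1311–1326.

[8] Engen, S. (1974). On species frequency models. *Biometrika* **61** 263–270.

[9] Franssen, S. E. M. P. and van der Vaart, A. W. (2022). Empirical and full Bayes estimation of the type of a Pitman–Yor process. arXiv:2208.14255.

[10] Karlin, S. (1968). *Total Positivity, Vol. I.* Stanford University Press.

[11] Koriyama, T., Matsuda, T. and Komaki, F. (2026). Asymptotic mixed normality of maximum-likelihood estimator for Ewens–Pitman partition. *Adv. in Appl. Probab.* **58** 214–234. arXiv:2207.01949.

[12] Levin, B. and Reeds, J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. *Ann. Statist.* **5** 79–87.

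[13] Naulet, Z., Rousseau, J. and Caron, F. (2024). Asymptotic analysis of statistical estimators related to MultiGraphex processes under misspecification. *Bernoulli* **30** 2644–2675. arXiv:2107.01120.

[14] Zhou, M., Favaro, S. and Walker, S. G. (2016). Frequency of frequencies distributions and size dependent exchangeable random partitions. arXiv:1608.00264.
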